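# Tight Inapproximability of Remote Data Transfer Cost over Multiple Billing Periods in Unreliable Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we ask how far the cost guarantee of Xu, Liang, Jia and Xu can be improved. They route sensing data to $K$ gateways along a forest of maximum throughput, at no more than $1+\rho$ times the minimum cost, where $\rho$ is the ratio of the penalty rate to the in-quota rate. This guarantee extends to a single forest that must have maximum throughput in each of several billing periods. We first show that, in this setting and on general link graphs, the ratio $1+\rho$ is optimal unless P = NP. This holds for a constant number of periods, each with its own uniform link reliability and data rate. We then show that for every fixed $K\ge2$, with non-uniform reliabilities and polynomially many periods, the best possible ratio is $1+\rho(1-1/K)$, which every such forest attains. We finally prove weaker lower bounds for a single period on general link graphs: $1+\rho/2-\varepsilon$ with two data plans, and $1+\rho/18-\varepsilon$ with one.

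**Categories and Subject Descriptors**

C.2.2 [**Computer-Communication Networks**]: Network Protocols; F.2.2 [**Analysis of Algorithms**]: Nonnumerical Algorithms and Problems

**Keywords**

Unreliable links, routing forest, confluent flow, hardness of approximation

## 1. INTRODUCTION

In this paper we study a sensor network whose gateways upload their data through a paid service. Each gateway pays a fixed fee for a quota and a penalty for any excess. Xu et al. [1] posed the problem of finding the cheapest routing forest of maximum throughput (MTMC). They stated that it is NP-complete and gave a $(1+\rho)$-approximation for uniform link reliability. A long-term deployment is billed many times, and link quality and data rates change between bills. We show that if one maximum-throughput forest must serve all periods, their ratio cannot be improved unless P = NP. Even when some such forest pays almost no penalty, it is NP-hard to find one that keeps any constant fraction of the data within the quotas. The tight bounds need several periods. We do not determine the best ratio for a single period.

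Routing along a forest has been studied as confluent flow. For one demand vector that has a splittable flow of congestion 1, Chen et al. [2] route all demand with congestion $1+\ln K$, or a third of it with congestion 1. Shepherd and Vetta [3] rule out a constant approximation of the routable demand under unequal capacities. Feuerstein et al. [4] study one assignment of jobs for many scenarios, and Marašević et al. [5] prove hardness for fixed routing trees with max-min fair rates. Our setting differs from these in two ways. (i) Relays have no capacities, and when all links are lossy the usable links form an acyclic digraph. Two disjoint paths can be found there in polynomial time [6], so the gadgets of [3] are unavailable. (ii) Scenarios alone do not explain our bounds. Without relaying, maximizing the volume within the quotas is a submodular welfare problem, and Vondrák's algorithm [7] gives a cost ratio of about $1+\rho/e$. We know of no earlier tight bound for the combination.

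Our basic gadget, in which a path selects the value of a variable and obstructs clauses, goes back to Even et al. [8]. Related gadgets are used for connected partitions [9] and budgeted allocation [10]. On its own it yields a small constant gap. We amplify the gap by arranging the periods in a tree, so that a period can spread its own data only by merging the data of a constant fraction of its descendants.

## 2. PRELIMINARIES

### 2.1 System model

A network is an undirected graph $G=(V\cup GW,E)$ with sensors $V$ and $K$ gateways $GW$. The link set is arbitrary unless we say that it is determined by a transmission range. There are $T$ periods of length $\tau$. In period $t$, link $e$ has reliability $p^t_e\in(0,1]$ and every sensor has data rate $r^t>0$.

A routing forest consists of $K$ disjoint trees, one rooted at each gateway, that together contain all sensors. In period $t$ a sensor contributes $\tau r^t\prod_e p_e^t$ to its root, where the product is over its tree path. The *load* $L_t(g)$ is the sum of the contributions to $g$, and the *throughput* is $\sum_gL_t(g)$.

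The data plan has quota $Q$, fixed cost $C_f$ and penalty rate $c_p$. The ratio $\rho=c_pQ/C_f>1$, written $C_p/C_f$ in [1], is fixed throughout. We choose units so that $\tau=Q=C_f=1$. The service cost of a forest $\mathcal F$ is then

$$C(\mathcal F)=\sum_{t=1}^{T}\Big(K+\rho\sum_{g\in GW}(L_t(g)-1)^+\Big),\tag{1}$$

where $x^+=\max\{x,0\}$. We write $[n]=\{1,\dots,n\}$.

### 2.2 Problem definition

A forest is *admissible* if it has maximum throughput in every period. Given an instance that has an admissible forest, the *multi-period MTMC problem* is to find one of minimum cost. Approximation algorithms must also return an admissible forest. The case $T=1$ is MTMC. If every period has a uniform reliability below 1, the admissible forests are exactly the breadth-first forests.

**THEOREM 1.** *An admissible forest can be found in polynomial time, and every admissible forest costs at most $1+\rho(1-1/K)$ times the minimum.*

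PROOF. A forest is admissible exactly when each parent link begins a most reliable path to the gateways in every period. A search from the gateways over such links finds one. In a period with maximum throughput $D$, every admissible forest costs between $K+\rho(D-K)^+$ and $K+\rho(D-1)^+$. The first value is at least $K$, and the two differ by at most $\rho(K-1)$. □

### 2.3 From digraphs to networks

Let $H$ be an acyclic digraph with $K$ sinks. A *routing* selects one outgoing arc at every other vertex. Following the selected arcs from a vertex gives its *route*, and two routes that meet end at the same sink. A *scenario* is a set $S$ of $K$ non-sink vertices, called its *sources*. Its *spread* $\mathrm{sp}(S)$ is the number of distinct sinks that their routes reach.

**LEMMA 1.** *Fix $\eta>0$. Given $H$ and disjoint scenarios $S_1,\dots,S_J$, one can build a network and one period for each $j$ so that admissible forests correspond to routings, and the cost of period $j$ is within $\rho\eta K$ of*

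$$K+\rho\,(K-\mathrm{sp}(S_j)).$$

*This can be done in polynomial time in either of two ways.*

*(a) If $J$ and the length of the longest path of $H$ are bounded by constants, each period has a uniform reliability in any prescribed open subinterval of $(0,1)$.*

*(b) Without these bounds, the reliabilities are non-uniform and all periods have the same data rate.*

PROOF. Let the level $h(u)$ be the length of a longest path from $u$ to a sink. Replace each arc $(u,w)$ by an undirected path of $h(u)-h(w)$ links, and make the sinks gateways. Let $d$ exceed all levels. From each source in $S_j$, grow a new path up to level $d_j-1$, where $d_j\ge d$, and attach a *cluster* of $N_j$ leaves to its top. Let $n_0$ be the number of sensors outside clusters. It does not depend on the $N_j$.

Every link joins consecutive levels, and every sensor has a neighbor one level below. Levels are therefore hop distances, and breadth-first forests correspond to routings. Under both choices below, these are the admissible forests. It suffices that in period $j$ each cluster of $S_j$ contributes exactly 1 and all other sensors together contribute at most $\eta K$. The claim then follows from Eq. (1).

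(a) Choose rationals $p_0>0$ and $\lambda>1$ such that $p_j=p_0\lambda^j$ lies in the interval for all $j\in[J]$. Choose an integer $\Delta$ with $J\lambda^{-\Delta}\le\eta/2$, and put

$$d_s=d+2\Delta s,\qquad N_s=Np_0^{-2\Delta s}\lambda^{-\Delta s^2},$$

where the integer $N$ clears all denominators. Then

$$N_s\,p_j^{d_s}=Np_j^{d}\lambda^{\Delta j^2}\cdot\lambda^{-\Delta(s-j)^2}.$$

Give period $j$ reliability $p_j$ and rate $1/(Np_j^d\lambda^{\Delta j^2})$. A cluster of $S_s$ contributes $\lambda^{-\Delta(s-j)^2}$, so the clusters with $s\ne j$ contribute at most $\eta K/2$ in total. The remaining sensors contribute at most $n_0/(Np_0^d)$, which is at most $\eta/2$ for some $N=O(n_0)$.

(b) Put $d_j=d$, $N_j=N=\lceil4n_0/\eta\rceil$ and $p=1-1/(2d)$, so that $p^d\ge1/2$. Use the rate $1/(Np^d)$. In period $j$, the leaf links of clusters outside $S_j$ have reliability $p\eta/(2J)$, and all other links have reliability $p$. The same two bounds hold. □

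### 2.4 Selectors and lanes

Consider $n$ variables with values in $[q]$. A *literal* is a pair $(x,\alpha)$ of a variable and a value. A *clause* is a nonempty set of literals. A partial assignment *violates* a clause if it sets $x=\alpha$ for every literal $(x,\alpha)$ in it.

**LEMMA 2.** *For every $\delta\in(0,1]$ there are constants $q$, $c$ and $\gamma\in(0,1]$ for which the following is NP-hard. We are given clauses $Z_{i,s}$, $i\in[n]$, $s\in[c]$, of at most two literals each, with every variable in at most $2c$ of them. We must distinguish two cases.*

*Yes: some assignment to all variables violates no clause.*

*No: for every $I\subseteq[n]$ with $|I|\ge\delta n$, every assignment to at least $\delta n$ variables violates $Z_{i,s}$ for at least $\gamma cn$ pairs $(i,s)\in I\times[c]$.*

PROOF. We use the hardness of regular label cover [11, 12, 13]. An instance is a bipartite graph on $X\cup Y$, regular on each side, with a map $\pi_e:[q]\to[q']$ on each edge. An edge $e=xy$ is satisfied if $\pi_e$ sends the label of $x$ to the label of $y$. For suitable constant degrees and alphabets, with $q\ge2$, it is NP-hard to tell whether all edges can be satisfied or at most a fraction $\delta^2/2$.

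Take $X$ as the set of variables. Consider every ordered pair of edges $e=xy$, $e'=x'y$, allowing $e=e'$. For each $(\alpha,\alpha')\in[q]^2$, create the clause $\{(x,\alpha),(x',\alpha')\}$ if $\pi_e(\alpha)\ne\pi_{e'}(\alpha')$. Otherwise create $\{(x,1),(x,2)\}$, which is never violated. This gives $m_0=c_0n$ clauses for a constant $c_0$, with each variable in at most $2c_0$. A labeling that satisfies all edges violates none.

In the other case, assign at least $\delta n$ variables. By regularity and convexity, at least a fraction $\delta^2$ of the edge pairs have both $x$ and $x'$ assigned. Complete the assignment arbitrarily. At most a fraction $\delta^2/2$ of all pairs have equal projections, since labeling each $y$ by its most common projection satisfies at least that fraction of the edges. Hence the partial assignment violates at least a fraction $\gamma_0=\delta^2/(2q^2)$ of the clauses.

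Put $\gamma=\delta\gamma_0/2$. For a suitable constant $f$ and all large $m_0$, an $f$-regular graph on the clauses, with all nontrivial eigenvalues at most $\gamma f$ in absolute value, can be built in polynomial time [14]. Split the clauses into $n$ sets of size $c_0$. Let $Z_{i,1},\dots,Z_{i,c}$, where $c=c_0f$, list with repetition the neighbors of the members of the $i$th set. By the expander mixing lemma, the number of violated pairs in $I\times[c]$ is at least $(\delta\gamma_0-\gamma)fm_0=\gamma cn$. □

A *selector* for variable $x$ has an entry vertex, an exit vertex, and $q$ internally disjoint directed paths from entry to exit. These are its *chains*, one for each literal $(x,\alpha)$, and each has at least one inner vertex. The selector is *traversed*, with value $\alpha$, if the route from its entry follows the whole chain $(x,\alpha)$. A *row* consists of one selector per variable. The traversed selectors of a row define a partial assignment.

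A *lane* from a tail $y$ to a head $z$, with clause $Z$, is laid through a row as follows. For each literal of $Z$, insert a new vertex $w$, called a *crossing*, into its chain, and add the arcs $y\to w\to z$. The tail has no other outgoing arcs. The lane is *blocked* if the partial assignment of the row violates $Z$. All crossings of a blocked lane select their chain arcs.

A *bundle* is a set of lanes through one row with the same clause of at most two literals, whose crossings are consecutive on each chain. The vertex that follows these crossings on a chain is an *escape vertex*. A bundle has at most two escape vertices, and it has the following property.

(∗) A route from a tail of a bundle reaches a head of that bundle or one of its escape vertices. If the bundle is blocked, it reaches an escape vertex.

An assignment that violates no clause gives a *canonical routing*. Each selector is traversed with its assigned value. Each tail goes straight to its head, through a crossing on a chain that is not followed.

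## 3. LOWER BOUND FOR UNIFORM LINK RELIABILITY

In this section only two numbers change between periods: the common link reliability and the data rate.

### 3.1 A tree of periods

Fix an integer $M\ge2$, put $\delta=1/M$, and take an instance from Lemma 2. Let

$$\ell=\lceil1/(\delta^2\gamma)\rceil,\qquad b=2\ell M,\qquad K=Mnb.$$

Take a complete rooted tree of depth $\ell$ in which each inner node $v$ has children $(v,a,s)$, for $a\in[M]\times[b]$ and $s\in[c]$. The digraph $H$ has three parts.

*Ports.* Each tree node $v$ has $K$ vertices $o_v(k,i,j)$, with $k\in[M]$, $i\in[n]$ and $j\in[b]$. We call $k$ the *rank*. The $b$ ports with the same $v,k,i$ form the *group* $(v,k,i)$. The ports of the root are the sinks.

*Tracks.* For each inner node $v$, each $a=(k_a,j_a)$ and each variable $x\in[n]$, there is a track $(v,a,x)$. It has junctions $u_1,\dots,u_M$, an arc from each $u_k$ to $o_v(k,x,j_a)$, and a selector for $x$ from $u_k$ to $u_{k+1}$ for each $k<M$. The $k$th selectors of the $n$ tracks $(v,a,\cdot)$ form the row $(v,a,k)$.

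*Bundles.* Let $w=(v,a,s)$. For $k<M$ and $i\in[n]$, lay a bundle with clause $Z_{i,s}$ through row $(v,a,k)$. Its $j$th lane runs from $o_w(k,i,j)$ to $o_v(k,i,j)$. For $k=M$, join these ports by direct arcs.

The digraph is acyclic. A chain has at most $2cb$ crossings, so all paths have bounded length.

The scenario $S_v$ of an inner node $v$ consists of the first junctions of its $K$ tracks. Let $v_0,v_1,\dots,v_\ell$ be a uniformly random path from the root to a leaf. The *mean spread* of a routing is $\frac1\ell\sum_{t<\ell}\mathbb E\,\mathrm{sp}(S_{v_t})$.

### 3.2 Bounding the spread

**LEMMA 3.** *In the Yes case some routing has mean spread $K$. In the No case every routing has mean spread at most $6\delta K$.*

PROOF. In the Yes case use the canonical routing, except that junction $u_{k_a}$ of track $(v,a,x)$ selects its arc to $o_v(k_a,x,j_a)$. The sources of $S_v$ reach distinct ports of $v$, and every port leads to the sink with the same indices.

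Now fix a routing in the No case. Call group $(v,k,i)$ *dead* if a blocked bundle leaves $(w,k,i)$, where $w$ is $v$ or an ancestor of $v$. Otherwise call it *alive*. Applying (∗) repeatedly toward the root shows that every route from a dead group passes through one of at most $2\ell$ escape vertices. Each dead group thus leads to at most $2\ell$ sinks, and all dead groups of $v$ together lead to at most $2\ell Mn=\delta K$ sinks.

Let $\alpha_k(v)$ be the fraction of $i\in[n]$ for which $(v,k,i)$ is alive. It never increases from a node to its child. For an inner node $v$, let $y_k(v)$ be the fraction of sources in $S_v$ whose routes reach the junction $u_{k+1}$ of their own track, with $y_M(v)=0$. This is the fraction that enter the ports of $v$ at a rank above $k$. Call rank $k$ *active* at $v$ if $\alpha_k(v)\ge\delta$ and $y_k(v)\ge2\delta$.

Suppose that $k$ is active at $v$. For at least a fraction $\delta$ of the indices $a$, row $(v,a,k)$ has at least $\delta n$ traversed selectors. For each such $a$, apply Lemma 2 with $I$ the set of alive indices. At least $\gamma cn$ pairs $(i,s)$ are such that $(v,k,i)$ is alive and the corresponding group of child $(v,a,s)$ is dead. Moving to a random child therefore lowers $\alpha_k$ by at least $\delta\gamma$ in expectation. Since $\alpha_k\in[0,1]$,

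$$\mathbb E\,\big|\{t<\ell: k\text{ is active at }v_t\}\big|\le\frac1{\delta\gamma}\le\delta\ell.\tag{2}$$

We next count the sinks reached from $S_v$, according to the port of $v$ that each route enters. Let $k^*$ be the first rank with $y_{k^*}(v)<2\delta$.

- Routes through dead groups reach at most $\delta K$ sinks.
- Fewer than $2\delta K$ routes enter at ranks above $k^*$.
- Rank $k^*$ has $\delta K$ ports.
- A rank below $k^*$ has at most $K/M$ ports in alive groups, and at most $\delta K/M$ if it is not active.

Hence $\mathrm{sp}(S_v)$ is at most $5\delta K$ plus $K/M$ times the number of active ranks. By Eq. (2), the mean of the last term is at most $\delta K$. □

### 3.3 Lower bound

**THEOREM 2.** *Given $\varepsilon>0$ and an open subinterval of $(0,1)$, there is a constant $T$ such that the $T$-period MTMC problem is NP-hard to approximate within $1+\rho-\varepsilon$, even if each period has a uniform link reliability in that interval. Here the link graph is general, $K$ is part of the input, and the data rate varies between periods.*

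PROOF. The tree has constant size, so Lemma 1(a) applies. Repeat the period of each node of depth $t$ exactly $(Mbc)^{\ell-1-t}$ times. The average spread over all periods is then the mean spread. By Lemma 3, the minimum cost is at most $KT(1+\rho\eta)$ in the Yes case, and at least $KT(1+\rho(1-6\delta-\eta))$ in the No case. For small $\delta$ and $\eta$ the quotient exceeds $1+\rho-\varepsilon$. □

The theorem has two extensions. First, links can be determined by a transmission range $R$ if each period may use two reliabilities, arbitrarily close to each other. Place the nodes of level $i$ near the point $\frac34iR$ of a line. Two nodes are then in range exactly when their levels differ by at most one. Give the new links the smaller reliability, so that no admissible forest uses them.

Second, a small loss of throughput does not help on the uniform instances. Let all reliabilities be at most $\bar p<1$, and let $\mathcal F$ lose a fraction $\theta$ of the total maximum throughput, which is at most $2KT$. Reattach every sensor whose route is not shortest to a neighbor one level below. The result $\mathcal F'$ is admissible, and the routes of all other sensors are unchanged. Each reattached sensor contributed to $\mathcal F$ at most $\bar p$ times its contribution to $\mathcal F'$. Hence

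$$C(\mathcal F')\le C(\mathcal F)+2\rho\theta KT/(1-\bar p).$$

Allowing this loss lowers the bound of Theorem 2 by at most $2\rho\theta/(1-\bar p)$.

## 4. LOWER BOUND FOR NON-UNIFORM LINK RELIABILITY

In this section we fix the number of gateways, which is small in the networks of [1], and show that Theorem 1 is exact.

### 4.1 Construction

Take an instance from Lemma 2 with $\delta=1$. It has $m=cn$ clauses, counted with repetition. In the No case every full assignment violates at least a fraction $\gamma$ of them.

Use a complete tree of constant depth $\ell$ in which each inner node $v$ has $Km$ children $(v,a,Z)$, for $a\in[K]$ and each clause $Z$. Every node $v$ has ports $o_v(1),\dots,o_v(K)$, and those of the root are the sinks.

For each inner node $v$ and $a\in[K]$ there is a track $(v,a)$ with junctions $u_1,\dots,u_K$ and arcs $u_k\to o_v(k)$. For $k<K$, its $k$th row runs from $u_k$ to $u_{k+1}$. The $n$ selectors of this row are in series, the exit of each being the entry of the next.

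For each child $w=(v,a,Z)$ and each $k<K$, lay a lane with clause $Z$ from $o_w(k)$ to $o_v(k)$ through the $k$th row of track $(v,a)$. Also add the arc $o_w(K)\to o_v(K)$.

The scenario $S_v$ consists of the first junctions of the $K$ tracks of $v$. The mean spread is defined as before.

### 4.2 Lower bound

**LEMMA 4.** *In the Yes case some routing has mean spread $K$. In the No case every routing has mean spread at most $1+K^2(5/\gamma)^{K-1}/\ell$.*

PROOF. In the Yes case use the canonical routing, except that junction $u_a$ of track $(v,a)$ selects $o_v(a)$. The $a$th source of every scenario reaches the $a$th sink.

Fix a routing in the No case, and let $\phi_v(k)$ be the sink reached from $o_v(k)$. Consider a step of the random path, from $v$ to $w=(v,a,Z)$. Let $\psi(k)$ be the sink reached from junction $u_k$ of track $(v,a)$. We say that the step *changes* $k$ if $\phi_w(k)\ne\phi_v(k)$, and that it *diverts* $k$ if $\psi(k)\ne\phi_v(k)$. Let $A_k$ and $B_k$ be the expected numbers of steps that change and divert $k$, respectively. By construction $A_K=B_K=0$.

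Let $k<K$. Whether a step diverts $k$ depends only on $v$ and $a$. Every route from the $k$th row leads to $o_v(k)$ unless it reaches $u_{k+1}$. So in a diverting step the route from $u_k$ traverses all $n$ selectors. With probability at least $\gamma$ the clause $Z$ is violated. The route from $o_w(k)$ then joins the route from $u_k$, and $\phi_w(k)=\psi(k)\ne\phi_v(k)$. Therefore

$$B_k\le A_k/\gamma.\tag{3}$$

In every step, $\phi_w(k)$ is either $\phi_v(k)$ or $\psi(k+1)$. Call a step *special* if it changes or diverts $k+1$. Throughout a run of consecutive steps that are not special, $\phi(k+1)$ and $\psi(k+1)$ equal one fixed sink. The value $\phi(k)$ can change only to that sink, so it changes at most once in the run. A path with $z$ special steps thus changes $k$ at most $2z+1$ times. With Eq. (3),

$$A_k\le1+2(A_{k+1}+B_{k+1})\le1+(4/\gamma)A_{k+1}.$$

Induction gives $A_k\le(5/\gamma)^{K-1-k}$ for $k<K$, and so $B_1\le(5/\gamma)^{K-1}$.

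If $\mathrm{sp}(S_v)\ge2$, some source of $S_v$ reaches a sink other than $\phi_v(1)$. The step from $v$ then diverts 1 with probability at least $1/K$. The expected number of such nodes on the path is therefore at most $KB_1$. They have spread at most $K$, and all other inner nodes have spread 1. □

**THEOREM 3.** *Given constants $K\ge2$ and $\varepsilon>0$, the multi-period MTMC problem with $K$ gateways, non-uniform reliabilities and polynomially many periods is NP-hard to approximate within $1+\rho(1-1/K)-\varepsilon$. This holds even if the data rate never changes and links are determined by a transmission range.*

PROOF. Choose $\ell$ so that the bound of Lemma 4 is at most $1+\eta$. The tree has polynomial size. Apply Lemma 1(b), and repeat the period of each node of depth $t$ exactly $(Km)^{\ell-1-t}$ times. The minimum cost is at most $KT(1+\rho\eta)$ in the Yes case, and at least $KT(1+\rho(1-1/K-2\eta))$ in the No case. Take $\eta$ small.

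Finally, place all nodes within range of each other. Give the new links a reliability below every sensor's best end-to-end reliability in every period. The admissible forests do not change. □

## 5. LOWER BOUNDS FOR A SINGLE PERIOD

In this section $T=1$, the reliability $p$ is uniform, and the link graph is general. Sources now have weights. We use the network of Lemma 1, giving a source of weight $\omega$ a cluster of $N\omega$ leaves at level $d$, and set the rate to $1/(Np^d)$. Each cluster contributes its weight. All other sensors together contribute at most $\eta$ for a polynomial $N$, provided that $p$ and $d$ are constants or that $p=1-1/(2d)$. We absorb this error into $\varepsilon$.

### 5.1 Two data plans

Suppose that some gateways have a plan with quota $B$ and fixed cost $B$, and the same penalty rate. Both plans then have ratio $\rho$. If $U$ is the total quota and $D$ the maximum throughput, every admissible forest costs between $U+\rho(D-U)^+$ and $U+\rho D$. So the guarantee $1+\rho$ still holds.

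**THEOREM 4.** *Given $\varepsilon>0$ and a rational $p\in(0,1)$, there is a constant $B$ such that MTMC with these two plans and uniform reliability $p$ is NP-hard to approximate within $1+\rho/2-\varepsilon$ on general link graphs.*

PROOF. Take an instance from Lemma 2 with $1/\delta$ a large integer. Choose $P$ with $(1-\gamma)^{\delta P}\le\delta$. Put $M=b=2P/\delta$, $W=Mnc^Pb$ and $B=W/(Pn)$, so that $B\ge1/\delta$.

For each *phase* $a\in[P]$ and each variable, build a track of $M$ selectors for that variable in series. It starts at a *heavy* source of weight $B$ and ends at a *large* sink of quota $B$. The $k$th selectors of phase $a$ form row $(a,k)$.

For each rank $k\in[M]$ and each tuple $(i,s_1,\dots,s_P)\in[n]\times[c]^P$, build a *cable* of $b$ parallel lines. Each line consists of $P$ consecutive lanes, from a *light* source of weight 1 to a *small* sink of quota 1. The $a$th lanes of the cable form a bundle with clause $Z_{i,s_a}$ through row $(a,k)$. The digraph is acyclic, and its paths have bounded length. The total weight and the total quota are both $2W$.

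In the Yes case the canonical routing pays no penalty. In the No case we show that at most $(1+5\delta)W$ lies within the quotas. This gives the ratio $1+\rho(1-5\delta)/2$.

Suppose first that heavy sources reach fewer than $4\delta Pn$ large sinks. All the sinks they reach then have total quota at most $4\delta W+Pn\le5\delta W$. The other sinks receive at most $W$, as required.

Otherwise at least $4\delta Pn$ heavy routes end at distinct large sinks, and these routes are vertex-disjoint. A route that leaves its track moves to a later phase within the same rank. Each of these routes therefore traverses a selector in all but at most $P$ ranks. So in all but $2P$ ranks, at least half of them do. In such a rank, at least $\delta P$ rows have at least $\delta n$ traversed selectors.

For each of those rows, Lemma 2 implies that all but $\delta n$ indices $i$ have at least $\gamma c$ violated clauses $Z_{i,s}$. Let $\mu$ be the fraction of the rank's cables that have no blocked bundle in earlier phases. The coordinates $s_a$ are independent, so the row reduces $\mu$ to at most $\mu-\gamma(\mu-\delta)$. After all phases, $\mu\le\delta+(1-\gamma)^{\delta P}\le2\delta$.

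Consider a cable with a blocked bundle. No route from one of its sources can reach one of its sinks while staying on its lanes. Any route from a source to one of its sinks thus enters the cable from outside, at the first crossing of a bundle on some chain. There are at most $2P$ such crossings, so at most $2P$ of its sinks are reached. In total, at most $(2P/M+2\delta+2P/b)W=4\delta W$ small sinks are reached. The large sinks hold at most $W$ within their quotas. □

### 5.2 One data plan

A single row shows that the original problem needs a term linear in $\rho$.

**THEOREM 5.** *For every $\varepsilon>0$, MTMC with two gateways and a uniform reliability given in the input is NP-hard to approximate within $1+\rho/18-\varepsilon$ on general link graphs.*

PROOF. By [15], for every $\eta>0$ it is NP-hard to tell whether a 3-CNF formula with $m$ disjunctions is satisfiable or every assignment falsifies at least a fraction $1/8-\eta$ of them. View each disjunction as the clause formed by its three falsifying values.

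Place a row in series from a source of weight 1 to sink $g_1$. For each clause, lay a lane from a new source of weight $8/(9m)$ to sink $g_2$. Add a source of weight $1/9$ whose only arc goes to $g_2$.

If the formula is satisfiable, the canonical routing gives both sinks load 1 and costs 2. In the other case, the source of weight 1 either reaches $g_2$, which then has load at least $1+1/9$, or traverses the row. In the latter event the blocked lanes bring $g_1$ further load at least $1/9-\eta$. Either way the cost is at least $2+\rho(1/9-\eta)$. □

## 6. CONCLUSION

In this paper we first showed that, unless P = NP, the ratio $1+\rho$ is optimal on general link graphs when one maximum-throughput forest serves several periods, even with uniform reliability in each. We then determined the exact ratio $1+\rho(1-1/K)$ for every fixed number of gateways, with non-uniform reliabilities and polynomially many periods. We finally gave lower bounds linear in $\rho$ for a single period. We leave open the exact single-period ratio and the best ratio for a given small number of periods.
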